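# Federated Recommendation to Global Optimality in a Sublogarithmic Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated recommender systems fit a matrix factorization while the ratings stay with their owners. Liu et al. (CIKM 2024) proposed a personalized objective for this task. They stated that it is strongly convex, so that gradient descent reaches its optimum in $O(\frac{L+\lambda}{\mu}\log\frac1\varepsilon)$ rounds. We show that the objective is nonconvex and has no minimizer.

We then restore the item penalty that they dropped and obtain a faster than linear rate for the resulting nonconvex problem. Let $k$ be the ratio of the squared norm of the ratings to the regularization strength. With at least $k$ latent factors, our method NewtRec reaches the global optimum to accuracy $\varepsilon$ in
$$\mathrm{poly}(k)+O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)$$
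rounds. This holds for all ratings and all patterns of missing entries, uniformly in the numbers of users and items. A second method, AccRec, has an accelerated linear rate from the start. The threshold $k$ is sharp: with $(1-\delta)k$ factors the problem is NP-hard.

## 1 Introduction

Matrix factorization is a standard model of user preferences. In its federated form, each user is a client, and a server coordinates training through aggregated messages. The main cost is the number of communication rounds.

Liu et al. [1] give each client a personal item matrix and penalize its distance from the average. Their main theorem asserts that gradient descent on this objective, called RFRec, converges linearly to the global optimum. The resulting number of rounds does not depend on the number of items.

Four obstacles separate the literature from such a guarantee. **1) Non-convexity:** the strong convexity used in [1] does not hold, so the optimal methods for convex personalized learning [3] do not apply either. **2) Restricted data:** geometric rates for federated factorization assume a fully observed matrix [4], or an incoherent low-rank matrix sampled at random [5]. **3) Slow convex methods:** the distributed nuclear norm methods of [6, 7] accept general data, but their round bounds are polynomial in $1/\varepsilon$. **4) Conditioning:** the bounds in [1, 3] multiply $\log\frac1\varepsilon$ by a power of a condition number.

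We use a different convexity. Once the clients' variables are eliminated, the objective is convex in the Gram matrix of the shared item factors. Its gradient is the identity minus a matrix of trace at most $k$. The server therefore needs exact information only on a subspace of dimension $O(k)$. Elsewhere it can use an approximation that is rarely updated. Our contributions are as follows.

- We prove that the problem in [1] has no solution, and give an exact convex reformulation of the problem with its item penalty restored.
- We give two globally convergent methods. The rate of AccRec depends on the square root of a condition number. NewtRec needs $o(\log\frac1\varepsilon)$ rounds, with no condition number in the leading term. Neither assumes bounded iterates, random sampling or strict complementarity.
- We prove that the number of factors that suffices for all data is optimal up to a factor $1+o(1)$, unless P = NP.

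## 2 Preliminary

### 2.1 Recommender Systems

There are $n$ users and $m$ items. User $i$ has rated an arbitrary set $\Omega_i$, with coordinate projector $\Pi_i$. The rating vector $r_i\in\mathbb R^m$ vanishes outside $\Omega_i$. The matrix $R\neq0$ has rows $r_i$, and $M_r=\max_i\|r_i\|$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. The positive part of a symmetric matrix $X$ is $X_+$, so $\operatorname{tr}X_+=\max_{0\preceq\Lambda\preceq I}\langle\Lambda,X\rangle$.

### 2.2 Federated Learning

In one *round*, the server either broadcasts a vector or receives the sum of one vector from each client. The *size* of the round is the length of that vector. RFRec follows this model with size $dm$, where $d$ is the number of factors. We count communication only, and treat eigendecompositions and convex subproblems as solved exactly.

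### 2.3 Regularized Federated Recommendation

A model is $x=(u_i,V_i)_{i\le n}$, with $u_i\in\mathbb R^d$, $V_i\in\mathbb R^{d\times m}$ and $\bar V=\frac1n\sum_iV_i$. For $\lambda,\lambda_u>0$ and $\lambda_v\ge0$, let
$$F(x)=\sum_{i}\Big[\|r_i-\Pi_iV_i^Tu_i\|^2+\lambda_u\|u_i\|^2+\frac{\lambda_v}{n}\|V_i\|^2+\frac\lambda2\|V_i-\bar V\|^2\Big].$$
The analysis in [1] takes $\Pi_i=I$, $\lambda_v=0$ and $\lambda>2M_r^2/\lambda_u+6M_u^2$, where $M_u$ is an assumed bound on the user vectors.

**Proposition 1.** *Let $\lambda_v=0$ and $\lambda\ge2M_r^2/\lambda_u$. Then $F$ does not attain its infimum, and $F$ is not convex on any ball around the origin.*

The proof in [1] bounds the Hessian block of one client at a time. This misses the directions in which all $V_i$ move together. We therefore take $\lambda_v>0$ from now on.

## 3 Methodology

We first reformulate the problem, then describe the two methods and their guarantees. All proofs are in the Appendix.

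### 3.1 Problem Formulation

**Assumption 1.** $\lambda_v>0$ and $\zeta:=1-2M_r^2/(\lambda\lambda_u)>0$.

This condition on $\lambda$ is weaker than that of [1]. Our main parameter is
$$k=\big\lceil\|R\|^2/(\zeta\lambda_u\lambda_v)\big\rceil .$$

Put $\lambda'=\lambda/2+\lambda_v/n$, $1/\nu=1/\lambda_v-1/(n\lambda')$ and $\beta=\nu/\lambda'$. The two item penalties sum to $\min_W\{\lambda'\sum_i\|V_i-W\|^2+\nu\|W\|^2\}$. The minimizer is $\bar V$ times a scalar in $[0,1]$.

Divide $r_i$ by $\sqrt{\lambda_u\nu}$, $u_i$ by $\sqrt\nu$, $V_i$ and $W$ by $\sqrt{\lambda_u}$, and $F$ by $\lambda_u\nu$. The algorithms and their proofs use these units, in which $F(x)=\min_WG(x,W)$ for
$$G(x,W)=\|W\|^2+\sum_i\big[\|r_i-\Pi_iV_i^Tu_i\|^2+\|u_i\|^2+\beta^{-1}\|V_i-W\|^2\big].$$
We now have $\beta\|r_i\|^2\le1-\zeta$ and $\|R\|^2\le\zeta k$. Ordinary regularized factorization is included as the case $\lambda=\infty$, where $\beta=0$ and $V_i=W$.

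Let $\mathbb R^\Omega$ be the space of matrices $A$ whose row $a_i$ is supported on $\Omega_i$. Let $\mathcal A\subset\mathbb R^\Omega$ be the set where $\|a_i\|\le\|r_i\|$ for all $i$. For $A\in\mathcal A$ and $Y\succeq0$, define
$$s(a)=1-\beta\|a\|^2,\qquad h(a)=\frac{aa^T}{s(a)},\qquad H(A)=\sum_ih(a_i),$$
$$\mathcal L(A,Y)=\|A-R\|^2+\langle Y,H(A)-I\rangle,\qquad g(Y)=\|R\|^2-\min_{A\in\mathcal A}\mathcal L(A,Y).$$
On $\mathcal A$ we have $s(a_i)\ge\zeta$ and $\operatorname{tr}H(A)\le k$. Each client can compute its own row of the minimizer $A(Y)$. Write $H_Y=H(A(Y))$.

**Lemma 1 (Hidden Convexity).** *The function $\mathcal L(\cdot,Y)$ is $2$-strongly convex, and $g$ is convex with gradient $I-H_Y$. If $Y=W^TW$ and $A=A(Y)$, then $\min_xG(x,W)=g(Y)$, attained at*
$$u_i=Wa_i/s(a_i),\qquad V_i=W+\beta u_ia_i^T.\tag{1}$$
*Let $A^*$ minimize $\|A-R\|$ over $\mathcal A$ subject to $H(A)\preceq I$. Then $g$ attains its minimum $g^*=\|R\|^2-\|A^*-R\|^2$, and*
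$$g(Y)-g^*\ge\|A(Y)-A^*\|^2+\langle Y,I-H(A^*)\rangle.\tag{2}$$

Let $1-\gamma$ be the $(d+1)$-st largest eigenvalue of $H(A^*)$, with $\gamma=1$ if $d\ge m$.

**Assumption 2.** $\gamma>0$.

**This assumption holds automatically when $d\ge k$.** In that case the trace bound gives $\gamma\ge1/(k+1)$.

Given $Y\succeq0$, write its best rank-$d$ approximation as $W^TW$, and let $x(Y)$ be the model (1) for this $W$.

**Lemma 2 (Rounding).** *We have $F^*:=\min F=g^*$ and $F(x(Y))-F^*\le\frac{2k}\gamma(g(Y)-g^*)$.*

### 3.2 Methods

Both methods maintain a matrix $S$ with $O(k)$ orthonormal columns. We write $P=SS^T$. They share two subroutines.

**Sketch$(M,w)$.** Here $M=\sum_iM_i$, and client $i$ holds $M_i\succeq0$. The server receives $\sum_iM_i^{1/2}\Xi_i$, where the $\Xi_i$ are independent standard Gaussian $m\times w$ matrices. It returns the projector $Q$ onto the column space of the sum.

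**Track$(H,\tilde H,S)$.** Here the server already holds an approximation $\tilde H$ of $H$. It aggregates $HS$ and forms
$$\hat H=PH+HP-PHP+(I-P)\tilde H(I-P).\tag{3}$$
It returns an orthonormal basis of the eigenvectors of $\hat H$ with eigenvalue above $1/8$.

#### 3.2.1 AccRec

Fix $\kappa\in[1,k]$ such that some minimizer of $F$ has $\|\bar V\|_{\rm op}^2\le\kappa\lambda_u$ in the original units. The choice $\kappa=k$ is always valid, since a minimizer has $\lambda_v\|\bar V\|^2\le F(0)=\|R\|^2$. Set
$$\alpha=\frac{\zeta^{3/2}}{5\sqrt\kappa},\qquad N=\alpha^{-2}.$$

**Algorithm 1: AccRec.** Start with $A_0=Z_0=0$ and $S$ empty. For $t=0,1,\dots$:

1. The clients set $B=(A_t+\alpha Z_t)/(1+\alpha)$. Let $H=H(B)$.
2. Repeat $\lceil6\log_2(1/\alpha)\rceil$ times: take $Q=\mathrm{Sketch}(H,256k)$, obtain $\tilde H=H-(I-Q)H(I-Q)$ from $HQ$, and set $S\leftarrow\mathrm{Track}(H,\tilde H,S)$.
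3. Let $H^{\rm lin}$ be the linearization of $H(\cdot)$ at $B$. Find a saddle point $(A^+,\Lambda)$ of
$$\min_{A\in\mathbb R^\Omega}\ \max_{0\preceq\Lambda\preceq\kappa I}\ \|A-R\|^2+(N-1)\|A-B\|^2+\langle S\Lambda S^T,H^{\rm lin}(A)-I\rangle .$$
4. With $\Delta=A^+-B$, the clients set $A_{t+1}=\mathrm{proj}_{\mathcal A}(A^+)$ and $Z_{t+1}=\mathrm{proj}_{\mathcal A}((1-\alpha)Z_t+\alpha B+\Delta/\alpha)$.
5. The current model is $x^t=x(S\Lambda S^T)$.

Step 3 takes two rounds. For fixed $\Lambda$, the minimization separates over clients. Its value is a concave quadratic in $\Lambda$ whose $O(k^4)$ coefficients are sums of local terms. The server maximizes this quadratic and broadcasts $\Lambda$.

#### 3.2.2 NewtRec

NewtRec follows the minimizers of $g_\omega(Y)=g(Y)+\omega\|Y\|^2$ as $\omega$ decreases. It works in $\mathcal Y=\{Y\succeq0:\operatorname{tr}Y\le k\}$ and has a small parameter $\theta$.

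Let $y_i$ be the rows of $A(Y)$, and let $J_i=h'(y_i)$ on $\mathbb R^{\Omega_i}$. Let $K_i\succeq2I$ be the Hessian at $y_i$ of $\varphi_i(a;Y)=\|a-r_i\|^2+\langle Y,h(a)\rangle$. The second-order term of $g$ is
$$q_Y(D)=\tfrac12\sum_i(J_i^*D)^TK_i^{-1}(J_i^*D).$$
We use the same symbol for its bilinear form.

The server keeps approximations $\tilde H$ and $\tilde q$ of $H_{Y^\circ}$ and $q_{Y^\circ}$ at an *anchor* $Y^\circ$. Lemma 7 constructs them. Split a symmetric matrix as
$$D_1=PDP,\qquad D_3=(I-P)D(I-P),\qquad D_2=D-D_1-D_3.$$
With $\vartheta=\theta^{2/3}$, and with $\hat H$ given by (3) for $H=H_Y$, define
$$\hat q(D)=q_Y(D_1)+2q_Y(D_1,D_2)+\tilde q(D_2)+\vartheta\|D_2\|^2,$$
$$\chi(D)=\langle I-\hat H,D\rangle+(1+\vartheta)\hat q(D)+\vartheta\|D_3\|_*.$$
The block $D_1$ has $O(k^2)$ parameters and $D_2$ has $O(km)$. One aggregation of size $O(k^3m)$ therefore gives $\chi$ to the server.

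**Algorithm 2: NewtRec.** If $\|R\|^2\le\zeta$, return $x=0$. Otherwise start with $Y=0$, $\omega=1$ and $S$ empty, and repeat:

1. Broadcast $Y$ in factored form. At the first step, or if $\|Y-Y^\circ\|>3\theta$, set $Y^\circ=Y$ and recompute $\tilde H,\tilde q$.
2. Apply $S\leftarrow\mathrm{Track}(H_Y,\tilde H,S)$ fifteen times.
3. Minimize $\chi(D)+\omega(\|Y+D\|^2-\|Y\|^2)$ subject to $Y+D\in\mathcal Y$ and $\|D\|\le\theta$. Call the minimum $-\pi$, and set $Y\leftarrow Y+D$.
4. If $\pi\le\theta^{12}\omega$, the current *stage* ends. In that case return $x(Y)$ if $4k^3\omega\le\zeta\varepsilon$, and otherwise set $\omega\leftarrow\theta\omega$.

### 3.3 Convergence Results

Both theorems hold under Assumptions 1 and 2, and are unaffected by the change of units. All implied constants are absolute.

**Theorem 1 (AccRec).** *For every $t\ge0$,*
$$\mathbb E F(x^t)-F^*\le\frac{13k}{\gamma\alpha^2}\Big(1-\frac\alpha2\Big)^t\|R\|^2 .$$
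*An iteration uses $O(\log\frac1\alpha)$ rounds of size $O(km+k^4)$.*

**Theorem 2 (NewtRec).** *Let $0<\varepsilon\le0.01$. For a suitable $\theta$ depending only on $k,\zeta,\varepsilon$, the following holds with probability at least $0.99$. NewtRec returns $x$ with $F(x)-F^*\le\varepsilon\|R\|^2/\gamma$ after*
$$(2k/\zeta)^{O(1)}+O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)$$
*rounds of size $O(k^3m)$.*

We measure the objective because the factors are determined at best up to rotation. By identity (4) of the Appendix at $A^*$, the gap $F(x)-F^*$ also bounds the squared distance of the fitted ratings $\Pi_iV_i^Tu_i$ from their unique optimal values.

Restoring the penalty does not give RFRec itself a linear rate. Take $n=m=1$, $d=2$, $r_1=\lambda_u=\lambda_v=1$ and $\lambda\ge4$, so that $d=k$. Then $F=1+\|u-v\|^2+\langle u,v\rangle^2$. From $u=v=(z,0)$ with small $z\ne0$, gradient descent with step $\eta$ gives $z\leftarrow z-2\eta z^3$. Its error after $t$ steps is $\Theta(t^{-2})$.

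### 3.4 Analysis of Communication Rounds

#### 3.4.1 Number of rounds

Substituting $\gamma\ge1/(k+1)$ gives the following bounds.

**Corollary 1.** *Let $d\ge k$ and $\lambda\ge4M_r^2/\lambda_u$. For all ratings and all sets $\Omega_i$, error $\varepsilon\|R\|^2$ is reached*

- *by AccRec, in expectation, in $O(\sqrt\kappa\,\log(2\kappa)\log\frac{2k}\varepsilon)$ rounds;*
- *by NewtRec, with probability $0.99$, in $(2k)^{O(1)}+O(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ rounds.*

For $m\ge k^3$, AccRec has message size $O(dm)$, like RFRec. Cutting the messages of NewtRec into pieces of size $dm$ multiplies its rounds by $O(k^2)$. Thus, for fixed $k$, it needs $o(\log\frac1\varepsilon)$ rounds even at the message size of RFRec, uniformly in $n$ and $m$.

The parameter $\kappa$ can be compared with the constants of [1]. The Hessian at the origin forces any strong convexity modulus to satisfy $\mu\le2\min\{\lambda_u,\lambda_v/n\}$. At a minimizer with full observations, $L\ge2\|\bar V\|_{\rm op}^2$, and
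$$\|\bar V\|^2/\lambda_u\le nM_r^2/(\lambda_u\lambda_v)\le n\lambda/(2\lambda_v).$$
So one can take $\kappa\le\max\{1,\min\{L,\lambda\}/\mu\}$. Up to logarithms, AccRec replaces the best condition number stated in [1] by its square root.

#### 3.4.2 Parameter selection

The rule $\zeta\lambda_u\lambda_vd\ge\|R\|^2$, which is $d\ge k$, can be checked before training. Its constant cannot be lowered for polynomial-time methods unless P = NP.

**Theorem 3 (Sharp Threshold).** *For every $\delta\in(0,1)$ there is $c>0$ such that approximating $\min F$ within additive error $c/d^2$ is NP-hard. This holds even for ratings in $\{0,1\}$ with $\zeta\ge1/2$ and $\zeta\lambda_u\lambda_vd\ge(1-\delta)\|R\|^2$.*

## 4 Related works

The penalty that ties personal models to their mean is that of Hanzely and Richtárik [2]. For strongly convex local losses, Hanzely et al. [3] showed that $\Theta(\sqrt{\min\{L,\lambda\}/\mu}\log\frac1\varepsilon)$ rounds are optimal among span methods. Our losses are nonconvex, and our methods use their structure. For nuclear norm regularization, Wang, Kolar and Srebro [6] obtain $O(\varepsilon^{-1/2})$ rounds with a server that sees each client's gradient. Zheng, Bellet and Gallinari [7] use aggregated power iterations within Frank–Wolfe.

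In centralized optimization, the closest work concerns spectral bundle and Frank–Wolfe methods. Restricting the multiplier to a small eigenspace is due to Helmberg and Rendl [8]. Ding and Grimmer [9] prove eventual linear convergence under strict complementarity. Garber [10] obtains $O(\varepsilon^{-1/2})$ complexity under a gap like Assumption 2. He has since obtained linear convergence on the spectrahedron without strict complementarity [11]. We know of no earlier sublogarithmic round bound for arbitrary observations that is uniform in $n$ and $m$.

Several of our tools are standard. For $\beta=0$, Lemma 1 is the familiar convex form of regularized factorization [12, 13]. AccRec adapts Nesterov's scheme for max-type functions [14]. Sketch is the randomized range finder [15], and (3) is the subspace projected approximate matrix of Shepard et al. [16]. NewtRec follows a Tikhonov path by trust-region steps. The principle that compactness yields superlinear convergence is known for conjugate gradients [17]. Theorem 3 uses the link between coloring and orthogonal representations [18].

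## 5 Conclusion

With its item penalty restored, regularized federated recommendation can be solved globally in a sublogarithmic number of rounds. This holds for all data once $d\ge k$, and that threshold is computationally sharp.

The results are theoretical. The parameter $k$ can be large on real data, and the additive polynomial in Theorem 2 has high degree. We do not treat privacy noise, and we prove no lower bound on the number of rounds.

## Appendix

**Proof (Proposition 1).** Let $F_0=\inf_{u,W}\sum_i\|r_i-\Pi_iW^Tu_i\|^2$. Replacing $u_i$ by $u_i/c$ and taking $V_i=cW$ with $c\to\infty$ gives $\inf F\le F_0$.

Given $x$, put $e_i=\min_u\|r_i-\Pi_i\bar V^Tu\|^2\le M_r^2$ and $t_i=2\|u_i\|^2/\lambda$. The triangle and Cauchy–Schwarz inequalities give
$$e_i\le(1+t_i)\big(\|r_i-\Pi_iV_i^Tu_i\|^2+\tfrac\lambda2\|V_i-\bar V\|^2\big).$$
Client $i$ therefore contributes at least $e_i/(1+t_i)+M_r^2t_i\ge e_i$, with strict inequality if $t_i>0$. So $F(x)>F_0$ unless all $u_i$ vanish. In that case $F(x)\ge\|R\|^2>F_0$.

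Finally, suppose $r_1\ne0$ and let $v$ be a unit vector. Take $u_1=c^2v$, the other $u_i=0$, and all $V_i=c\,vr_1^T$. For small $c>0$,
$$F(x)=F(-x)=F(0)-2c^3\|r_1\|^2+O(c^4)<F(0).\qquad\square$$

**Proof (Lemma 1).** Completing three squares gives, for every $A\in\mathcal A$,
$$\begin{aligned}G(x,W)={}&\|R\|^2-\mathcal L(A,W^TW)+\sum_i\Big[\|r_i-a_i-\Pi_iV_i^Tu_i\|^2\\&+\beta^{-1}\|V_i-W-\beta u_ia_i^T\|^2+s(a_i)\|u_i-Wa_i/s(a_i)\|^2\Big].\end{aligned}\tag{4}$$

Let $p=y/s(y)$. The linearization of $h$ at $y$ is
$$h^{\rm lin}(a)=ap^T+pa^T-\big(s(a)+\beta\|a-y\|^2\big)pp^T.$$
Hence, for every $\bar s>0$,
$$\frac{aa^T}{\bar s}-h^{\rm lin}(a)=\frac{(a-\bar sp)(a-\bar sp)^T}{\bar s}+\big(s(a)-\bar s+\beta\|a-y\|^2\big)pp^T.\tag{5}$$
Taking $\bar s=s(a)$ shows that $h\succeq h^{\rm lin}$, so $\mathcal L(\cdot,Y)$ is $2$-strongly convex. The function $g$ is a maximum of affine functions, and Danskin's theorem gives its gradient.

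Shrinking $a$ onto the ball of radius $\|r_i\|$ does not increase $\varphi_i(a;Y)$. Thus row $i$ of $A(Y)$ minimizes $\varphi_i$ on the open set $\{s>0\}$ and is a stationary point. For the model (1), stationarity reads $r_i-a_i=\Pi_iV_i^Tu_i$. All squares in (4) then vanish, so $\min_xG=g(Y)$.

The point $A=0$ satisfies $H(A)\prec I$, so Lagrange duality gives the value and attainment of $g^*$. Inequality (2) is a rearrangement of $\mathcal L(A^*,Y)\ge\mathcal L(A(Y),Y)+\|A^*-A(Y)\|^2$. $\square$

**Proof (Lemma 2).** Let $Y_d$ be the truncation of $Y$, and let $P_*$ project onto the top $d$ eigenvectors of $H(A^*)$. By Ky Fan's principle and (2),
$$\operatorname{tr}(Y-Y_d)\le\langle Y,I-P_*\rangle\le(g(Y)-g^*)/\gamma .$$
Convexity gives
$$g(Y_d)\le g(Y)+\langle H_{Y_d}-I,Y-Y_d\rangle\le g(Y)+k\operatorname{tr}(Y-Y_d).$$
By Lemma 1, $F\ge g^*$ everywhere and $F(x(Y))\le g(Y_d)$. This proves the bound, and an optimal $Y$ gives $F^*=g^*$. $\square$

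We need three lemmas before proving Theorem 1.

**Lemma 3 (Sketching).** *If $w\ge16\max\{1,\operatorname{tr}M/\eta\}$, then $\|(I-Q)M(I-Q)\|_{\rm op}\le\eta$ with probability at least $1-e^{-w/4}$.*

**Proof.** We use Gordon's theorem [19], combined with Gaussian concentration, in the following form. Let $T$ be a compact set of unit vectors with $\varpi=\mathbb E\max_{z\in T}\langle\xi,z\rangle\le\sqrt{w-1}$, where $\xi$ is standard Gaussian. Then a standard Gaussian matrix with $w$ rows annihilates a point of $T$ with probability at most $\exp(-(\sqrt{w-1}-\varpi)^2/2)$.

Stack the $M_i^{1/2}$ into $X$ and the $\Xi_i$ into $\Xi$. The server receives $X^T\Xi$. On failure, $\Xi^T$ annihilates a point of
$$T=\{Xv/\|Xv\|:\|v\|=1,\ \|Xv\|^2\ge\eta\}.$$
Here $\varpi\le\|X\|/\sqrt\eta\le\sqrt w/4$. For $w\ge16$ we have $(\sqrt{w-1}-\sqrt w/4)^2\ge w/2$. $\square$

For $A\in\mathcal A$, let $X_A$ have rows $a_i/\sqrt{s(a_i)}$, so that $H(A)=X_A^TX_A$. Let $\sigma_j$ and $v_j$ be its singular values and right singular vectors. Define
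$$e(A,S)^2=\sum_j(\sigma_j-\tfrac12)_+^2\|(I-P)v_j\|^2.$$
Thus $e(A,S)$ is the norm of the soft-thresholded $X_A$ multiplied by $I-P$. Singular value soft-thresholding is a proximal map, hence nonexpansive. The Jacobian of $a\mapsto a/\sqrt{s(a)}$ has operator norm $s(a)^{-3/2}$. Therefore
$$|e(A,S)-e(B,S)|\le\zeta^{-3/2}\|A-B\|.\tag{6}$$

**Lemma 4 (Tracking).** *Let $H=H(A)$, $\eta=\|\tilde H-H\|_{\rm op}$ and $S'=\mathrm{Track}(H,\tilde H,S)$. Then $e(A,S')\le8\eta\,e(A,S)$. If $\tilde H\preceq H+I/16$, then $S'$ has at most $16k$ columns.*

**Proof.** We have $\hat H-H=(I-P)(\tilde H-H)(I-P)$. For $\sigma_j>1/2$, this gives
$$\tfrac18\|(I-S'S'^T)v_j\|\le\|(\hat H-\sigma_j^2I)v_j\|\le\eta\|(I-P)v_j\|.$$
Squaring and summing with the weights in $e$ proves the first claim. Under the second hypothesis, $S'^THS'\succeq I/16$, while $\operatorname{tr}H\le k$. $\square$

For AccRec, put $c=12N/25=12\kappa\zeta^{-3}$ and
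$$\Phi(A)=\|A-R\|^2+\kappa\operatorname{tr}(H(A)-I)_+,$$
$$\hat\Phi(A)=\|A-R\|^2+\kappa\operatorname{tr}(S^TH^{\rm lin}(A)S-I)_+ .$$

**Lemma 5 (Model Error).** *We have $\hat\Phi\le\Phi$ on $\mathcal A$. For $A\in\mathbb R^\Omega$ and $\bar A=\mathrm{proj}_{\mathcal A}(A)$,*
$$\Phi(\bar A)\le\hat\Phi(A)+c\|A-B\|^2+8\kappa\,e(B,S)^2.$$

**Proof.** The first claim follows from $h\succeq h^{\rm lin}$.

Let $a,\bar a,y$ be row $i$ of $A,\bar A,B$, and put $\bar s=s(\bar a)\ge\max\{\zeta,s(a)\}$. Then $h(\bar a)\preceq aa^T/\bar s$. Also $|s(y)-\bar s|\le2\beta\|r_i\|\|a-y\|$, so
$$\|a-\bar sp\|=\|a-y+(s(y)-\bar s)p\|\le\tfrac{2-\zeta}\zeta\|a-y\|.$$
By (5), $h(\bar a)-h^{\rm lin}(a)$ is bounded above by a positive semidefinite matrix of trace at most
$$\Big(\frac{(2-\zeta)^2}{\zeta^3}+\frac{1-\zeta}{\zeta^2}\Big)\|a-y\|^2\le4\zeta^{-3}\|a-y\|^2 .$$

Next let $X=X_{\bar A}$. The matrices $XPX^T$ and $S^TH(\bar A)S$ have the same nonzero eigenvalues. Testing $XPX^T-I$ on the left singular vectors with $\sigma_j>1$ gives
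$$\operatorname{tr}(S^TH(\bar A)S-I)_+\ge\operatorname{tr}(H(\bar A)-I)_+-\sum_{\sigma_j>1}\sigma_j^2\|(I-P)v_j\|^2.$$
By (6), the last sum is at most $4e(\bar A,S)^2\le8e(B,S)^2+8\zeta^{-3}\|A-B\|^2$. Combine these bounds with $\|\bar A-R\|\le\|A-R\|$. $\square$

**Proof (Theorem 1).** By the choice of $\kappa$ and Lemmas 1 and 2, $g$ has a minimizer $Y^*\preceq\kappa I$. Put $\Phi^*=\Phi(A^*)$. On $\mathcal A$,
$$\Phi(A)\ge\mathcal L(A,Y^*)\ge\Phi^*+\|A-A^*\|^2.$$
Let $S_t$ and $S_{t+1}$ be the bases before and after step 2. Define
$$e_t=e(B,S_{t+1}),\qquad\Psi_t=\Phi(A_t)-\Phi^*+\|Z_t-A^*\|^2.$$
By convexity, $\|B-A^*\|^2\le\Psi_t$.

*Momentum.* The function $\hat\Phi$ is $2$-strongly convex and has subgradient $-2(N-1)\Delta$ at $A^+$. With Lemma 5 this gives, for $A\in\mathcal A$,
$$\Phi(A)\ge\Phi(A_{t+1})-2N\langle\Delta,A-B\rangle+(2N-1-c)\|\Delta\|^2+\|A-B\|^2-8\kappa e_t^2 .$$
Combine the cases $A=A_t$ and $A=A^*$ with weights $1-\alpha$ and $\alpha$. With $Z'=(1-\alpha)Z_t+\alpha B$, the inner product terms add up to
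$$2\langle\Delta/\alpha,Z'-A^*\rangle=\|Z'+\Delta/\alpha-A^*\|^2-\|Z'-A^*\|^2-N\|\Delta\|^2.$$
The first norm is at least $\|Z_{t+1}-A^*\|$. Moreover, $\|Z'-A^*\|^2\le(1-\alpha)\|Z_t-A^*\|^2+\alpha\|B-A^*\|^2$ and $N-1-c\ge c$. Hence
$$\Psi_{t+1}+c\|\Delta\|^2\le(1-\alpha)\Psi_t+8\kappa e_t^2.$$

*Subspace error.* Let $\Theta_t=\Psi_t+\frac{\alpha\zeta^3}8e(A^*,S_t)^2$. By (6), $e(A^*,S_{t+1})^2\le2e_t^2+2\zeta^{-3}\Psi_t$. Therefore
$$\Theta_{t+1}+c\|\Delta\|^2\le(1-\tfrac{3\alpha}4)\Psi_t+9\kappa e_t^2.$$
In step 2 we always have $\tilde H\preceq H$ and $\eta\le k$, so $S$ has at most $16k$ columns. By Lemmas 3 and 4, each repetition multiplies the expected squared error by at most $\frac14+64k^2e^{-64k}\le\frac12$. Conditionally on the past, (6) thus gives
$$9\kappa\,\mathbb Ee_t^2\le9\kappa\alpha^6\cdot\frac{16\,\Theta_t}{\alpha\zeta^3}\le\frac\alpha4\Theta_t,$$
where we used $\alpha\le1/5$. It follows that
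$$\mathbb E\big[\Theta_{t+1}+c\|\Delta\|^2\big]\le(1-\tfrac\alpha2)\,\mathbb E\Theta_t,\qquad\Theta_0\le3\|R\|^2.$$

*Output.* Let $Y=S\Lambda S^T$. The quadratic $\|A-R\|^2+\langle Y,H^{\rm lin}(A)-I\rangle$ lies below $\mathcal L(\cdot,Y)$. At $A^+$ it has value $\hat\Phi(A^+)$ and gradient $-2(N-1)\Delta$. Its minimum is therefore $\hat\Phi(A^+)-(N-1)^2\|\Delta\|^2$. By Lemma 5,
$$g(Y)-g^*\le N^2\|\Delta\|^2+8\kappa e_t^2.$$
The expectation of the right side is at most $\frac{25}{12}N\,\mathbb E\Theta_t$. Lemma 2 completes the proof. $\square$

For Theorem 2, $C$ denotes a quantity bounded by $(2k/\zeta)^{O(1)}$ that may change from line to line. We take $\theta\le\theta_0=(\zeta/(2k))^{c_1}$. The absolute constant $c_1$ is large enough that each of the finitely many quantities $C$ below is at most $\theta^{-1/6}$. Write
$$b(Y',Y)=g(Y')-g(Y)-\langle I-H_Y,Y'-Y\rangle.$$

**Lemma 6 (Second-Order Expansion).** *For $Y,Y'\in\mathcal Y$ and $D=Y'-Y$,*
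$$\|A(Y')-A(Y)\|^2\le b(Y',Y)\le C\|A(Y')-A(Y)\|^2,$$
$$|b(Y',Y)-q_Y(D)|\le C\|D\|\,b(Y',Y).$$
*The form $q_Y$ has operator norm at most $C$. Both $H_Y$ and $q_Y$ are $C$-Lipschitz in $Y$.*

**Proof.** On the ball $\|a\|\le\|r_i\|$, the product rule bounds the first three derivatives of $h$ by $C\|r_i\|$, $C$ and $C\sqrt\beta$.

Let $y,y'$ be row $i$ of $A(Y),A(Y')$, and put $\delta=y'-y$. By stationarity, the gradient of $\varphi_i(\cdot;Y')$ is $J_i^*D$ at $y$ and zero at $y'$. Strong convexity gives $\|\delta\|\le C\|r_i\|\|D\|$. Since $\sqrt\beta\|r_i\|\le1$, the Hessian of $\varphi_i(\cdot;Y')$ on $[y,y']$ is within $C\|D\|$ of $K_i$.

The contribution of client $i$ to $b(Y',Y)$ is $\varphi_i(y;Y')-\varphi_i(y';Y')$. It lies between $\|\delta\|^2$ and $C\|\delta\|^2$, and is within $C\|D\|\|\delta\|^2$ of $\frac12\delta^TK_i\delta$. Since $\|J_i^*D+K_i\delta\|\le C\|D\|\|\delta\|$, the contribution to $q_Y(D)$ is also within $C\|D\|\|\delta\|^2$ of that number. Summing proves both displays.

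Finally, $J_i$ has operator norm at most $C\|r_i\|$. Between $Y$ and $Y'$, the quantities $h(y)$, $J_i$ and $K_i^{-1}$ change by at most $C\|r_i\|^2\|D\|$, $C\|r_i\|\|D\|$ and $C\|D\|$. The remaining claims follow from $\sum_i\|r_i\|^2\le k$. $\square$

**Lemma 7 (Compression).** *For $Y\in\mathcal Y$ known to the clients, the server can obtain $\tilde H$ and $\tilde q$ within $C\theta$ of $H_Y$ and $q_Y$ in operator norm. This takes $\theta^{-O(1)}$ rounds of size $m$ and fails with probability at most $e^{-1/\theta^2}$.*

**Proof.** Let $p_i=y_i/s(y_i)$, $t_i=1/(1+\beta p_i^TYp_i)$ and $T_i=\Pi_i+2\beta y_ip_i^T$. Differentiating $h$, and expanding (5) with $\bar s=s(a)$ to second order, gives
$$J_i^*D=2(\Pi_i+\beta y_ip_i^T)Dp_i,\qquad \tfrac12K_i=t_i^{-1}\Pi_i+T_iYT_i/s(y_i).$$
The last term is positive semidefinite with trace at most $C$, and $\|\beta y_ip_i^T\|\le1/\zeta$. Hence
$$q_Y(D)=\sum_i(Dp_i)^T(t_i\Pi_i+E_i)(Dp_i),$$
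where $E_i$ is symmetric, is known to client $i$, and has $\|E_i\|\le C$.

The matrix $M=\sum_i(p_ip_i^T+\|p_i\|^2E_i^2)$ has trace at most $C$. Apply Lemma 3 with $\eta=\theta^2$ and $16/\theta^2\le w\le C/\theta^2$. Since $H_Y\preceq M$, the matrix $\tilde H=H_Y-(I-Q)H_Y(I-Q)$ has error at most $\theta^2$. Define
$$\tilde q(D)=\sum_i(DQp_i)^T(t_i\Pi_i+QE_iQ)(DQp_i).$$
The bound on $(I-Q)M(I-Q)$ gives
$$\sum_i\|D(I-Q)p_i\|^2\le\theta^2\|D\|^2,\qquad\sum_i\|E_i(I-Q)DQp_i\|^2\le\theta^2\|D\|^2.$$
By Cauchy–Schwarz, replacing $p_i$ by $Qp_i$ and then $E_i$ by $QE_iQ$ changes the form by at most $C\theta\|D\|^2$.

The form $\tilde q$ is determined by the $m$ matrices $\sum_{i:j\in\Omega_i}t_iQp_ip_i^TQ$, one per item $j$, and the tensor $\sum_iQp_ip_i^TQ\otimes QE_iQ$. In a basis of the range of $Q$, these consist of at most $mw^2+w^4$ sums over clients. $\square$

**Proof (Theorem 2).** If $\|R\|^2\le\zeta$, then $H(R)\preceq I$, so $A^*=R$ and $x=0$ is optimal. Otherwise we analyze the run as long as every sketch succeeds. By Lemmas 6 and 7, $\tilde H$ and $\tilde q$ are then within $C\theta$ of $H_Y$ and $q_Y$ at every step.

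*Step 1: the path.* Let $Y_\omega$ minimize $g_\omega$ over $Y\succeq0$. Since $\operatorname{tr}Y\le g(Y)$ and $g(0)\le k$, it lies in $\mathcal Y$. For $\omega'<\omega$, monotonicity of the subdifferential gives
$$0\le2\langle\omega'Y_{\omega'}-\omega Y_\omega,Y_\omega-Y_{\omega'}\rangle=(\omega-\omega')\big(\|Y_{\omega'}\|^2-\|Y_\omega\|^2\big)-(\omega+\omega')\|Y_\omega-Y_{\omega'}\|^2 .$$
Consequently
$$\|Y_\omega-Y_{\omega'}\|^2\le\|Y_{\omega'}\|^2-\|Y_\omega\|^2.\tag{7}$$

Optimality says that $Z=I-H_{Y_\omega}+2\omega Y_\omega$ satisfies $Z\succeq0$ and $ZY_\omega=0$. Thus $Z=(I-H_{Y_\omega})_+$. The gap $\Gamma=g_\omega(Y)-g_\omega(Y_\omega)$ is a sum of three nonnegative terms:
$$\Gamma=\langle Z,Y\rangle+b(Y,Y_\omega)+\omega\|Y-Y_\omega\|^2.\tag{8}$$

*Step 2: progress of one step.* For $\|D\|\le\theta$ we have
$$0\le\hat q(D)-q_Y(D_1+D_2)\le2\vartheta\|D_2\|^2,$$
$$|q_Y(D)-q_Y(D_1+D_2)|+|\langle\hat H-H_Y,D\rangle|\le C\theta\|D_3\|_* .$$
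In particular $\hat q$ is positive semidefinite, so $\chi$ is convex. With Lemma 6, every feasible $D$ satisfies
$$0\le\chi(D)-\big(g(Y+D)-g(Y)\big)\le C\vartheta\,\mathcal E(D),\tag{9}$$
where $\mathcal E(D)=b(Y+D,Y)+\|D_2\|^2+\|D_3\|_*$.

We bound $\mathcal E$ at $D^*=Y_\omega-Y$. By Lemma 6 and (8), $\|A(Y)-A(Y_\omega)\|^2\le\Gamma$ and $b(Y_\omega,Y)\le C\Gamma$. For $X\in\mathcal Y$ we have $\|(I-P)XP\|^2\le k\langle I-P,X\rangle$. Hence
$$\|D^*_2\|^2+\|D^*_3\|_*\le C\langle I-P,Y+Y_\omega\rangle .$$
Let $P_*$ project onto the eigenvectors of $H_{Y_\omega}$ with eigenvalue above $9/16$. Then $I-P_*\preceq3Z$ and $\|(I-P)P_*\|\le4e(A(Y_\omega),S)$. For $X\in\{Y,Y_\omega\}$, it follows that
$$\|(I-P)X^{1/2}\|\le4\sqrt k\,e(A(Y_\omega),S)+\sqrt{3\langle Z,X\rangle}.$$
By (6) and (8), we conclude that $\mathcal E(D^*)\le C(\Gamma+e(A(Y),S)^2)$.

Suppose that, after tracking,
$$e(A(Y),S)^2\le\theta^{13}\omega.\tag{10}$$
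The step $\tau D^*$ is feasible for $\tau=\min\{1,\theta/\|D^*\|\}\ge\theta^2$. By convexity, it lowers $g_\omega$ by at least $\tau\Gamma$, and $\mathcal E(\tau D^*)\le\tau\mathcal E(D^*)$. Write $\Gamma^+$ for the gap after the step that the algorithm takes. Then (9) gives
$$\Gamma^+\le\Gamma-\pi,\qquad\pi\ge\max\big\{0,\ \tau\big[(1-\sqrt\theta)\Gamma-\theta^{13}\omega\big]\big\}.\tag{11}$$

*Step 3: invariants.* Stage $j$ uses $\omega_j=\theta^j$. For $j\ge1$, put $\rho_j=\|Y_{\omega_j}\|^2-\|Y_{\omega_{j-1}}\|^2$. By (7), $\rho_j\ge0$ and $\sum_j\rho_j\le k^2$.

We prove by induction that every step satisfies (10) and $\Gamma\le2k^2\omega/\theta$. Initially $\Gamma\le k$, and by (11) the gap does not increase within a stage.

At the last step of stage $j-1$, the stopping test and (11) give $\Gamma^+\le\Gamma\le4\theta^{10}\omega_{j-1}$. By (8), the resulting $Y$ is within $2\theta^5$ of $Y_{\omega_{j-1}}$. Its gap at the start of stage $j$ is therefore
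$$\begin{aligned}&g_{\omega_{j-1}}(Y)-g_{\omega_{j-1}}(Y_{\omega_j})+(\omega_{j-1}-\omega_j)\big(\|Y_{\omega_j}\|^2-\|Y\|^2\big)\\&\qquad\le\omega_{j-1}(4\theta^{10}+4k\theta^5+\rho_j)\le\frac{\omega_j}\theta(\theta^4+\rho_j).\end{aligned}\tag{12}$$
This proves the bound on $\Gamma$.

We always have $g(Y)-g^*\le\Gamma+k^2\omega$. So both the current and the previous iterate have $g-g^*\le C\omega/\theta$, where $\omega$ is the current value. By (2), (6) and the previous instance of (10), the squared tracking error before step 2 is at most $C\omega/\theta\le\omega/\theta^2$. This also holds at the first step, where it is at most $k$. By Lemma 4, each of the fifteen calls to Track multiplies it by at most $\theta$. This proves (10).

*Step 4: counting steps.* Call stage $j\ge1$ *easy* if $\rho_j\le\theta^4$. Call all other stages *hard*.

In an easy stage, (12) gives $\Gamma\le2\theta^3\omega$ throughout. By (8), all its iterates are at distance less than $\theta/2$ from $Y_\omega$. Thus $\tau=1$, and the constraint $\|D\|\le\theta$ is inactive. Now (11) gives $\Gamma^+\le\sqrt\theta\,\Gamma+\theta^{13}\omega$. Since $\pi\le\Gamma$, the stage ends within $21$ steps.

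In a hard stage, every step but the last lowers $\Gamma$ by more than $\theta^{12}\omega$. Stage $0$ therefore has at most $k\theta^{-12}+1$ steps. By (12), a hard stage $j\ge1$ has at most $3\rho_j\theta^{-13}$ steps. In total there are $O(k^2\theta^{-13})$ hard steps, *however small $\varepsilon$ is*.

*Step 5: counting anchors.* Suppose two consecutive anchors are set in easy stages $j\le j'$. They are more than $3\theta$ apart, so $\|Y_{\omega_j}-Y_{\omega_{j'}}\|>\theta$. By (7), $\sum_{j<l\le j'}\rho_l>\theta^2$. This can happen at most $k^2/\theta^2$ times. Every other consecutive pair involves a hard step.

Hence there are $\theta^{-O(1)}$ anchors, costing $\theta^{-O(1)}$ rounds in total. This count holds up to the first failed sketch. So the failure probability is at most $\theta^{-O(1)}e^{-1/\theta^2}\le0.01$.

*Step 6: size of the broadcasts.* For $\|D\|\le\theta$, every subgradient of $\chi$ is within $C\vartheta\le1/2$ of $I-H_Y$ in operator norm. The subproblem is strictly feasible. Its optimality conditions at $Y^+=Y+D$ give a multiplier $\xi\ge0$ for the ball and a matrix $Z^+$ with
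$$Z^+Y^+=0,\qquad Z^+\succeq\tfrac12I-H_Y-\xi Y.$$
Here we dropped the positive semidefinite term $(2\omega+\xi)Y^+$ and the term from the trace constraint.

A unit vector $v\in\operatorname{range}(Y^+)\cap\ker(\xi Y)$ therefore has $v^TH_Yv\ge1/2$. Since $\operatorname{tr}H_Y\le k$, this gives $\operatorname{rank}Y^+\le2k+\operatorname{rank}(\xi Y)$. In an easy step $\xi=0$, so $Y^+$ can be broadcast with $O(km)$ numbers. Each hard step raises the rank by at most $2k$, so all broadcasts after hard steps cost $\theta^{-O(1)}$ rounds in total.

*Step 7: conclusion.* At termination, $g(Y)-g^*\le2k^2\omega$. Lemma 2 and $\|R\|^2>\zeta$ give the stated accuracy.

There are $O(1+\log\frac1\varepsilon/\log\frac1\theta)$ stages. Apart from the costs counted in Steps 5 and 6, a step takes $O(1)$ rounds of size $O(k^3m)$. For an absolute constant $c_0$, the total is therefore at most
$$\theta^{-c_0}+O\Big(\frac{\log(1/\varepsilon)}{\log(1/\theta)}\Big).$$
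Take $\theta=\min\{\theta_0,(\log\frac1\varepsilon)^{-1/(2c_0)}\}$. $\square$

**Proof (Theorem 3).** We reduce from 3SAT with three distinct variables per clause.

*The graph.* Create a clique of $d$ *colors*, consisting of all literals and some dummy colors. Add a vertex for each variable, whose *list* is its two literals. Add a vertex for each clause, whose list is its three literals. Join each added vertex to all colors outside its list, and join each clause to its variables.

The formula is satisfiable exactly when the added vertices can be properly colored from their lists. In such a coloring, a variable takes its false literal and a clause takes a true one. The lists of two adjacent added vertices share exactly one color.

*The instance.* Let the $n$ vertices be both users and items. User $i$ rates item $i$ with $1$ and its neighbors with $0$, so $R=I$. For rational $a\in(0,1)$, set
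$$\beta=a^{-2}-1,\quad\lambda_u=1,\quad\lambda_v=\frac n{n+\beta},\quad\lambda=\frac{2n}{\beta(n+\beta)}.$$
Then $\nu=1$ and $\lambda'=1/\beta$, so the instance is already normalized. Also $\zeta\ge1-\beta-\beta^2$ and $\lambda_v\ge1/(1+\beta)$. Choose $a$ close to $1$, depending only on $\delta$, and add enough dummy colors that $d/n\ge1-\delta/2$. The stated restrictions then hold.

Apply (4) with $A=aI$, for which $s(a_i)=a^2$ and $H(A)=I$. Let $w_i$ be the columns of $W$ and $\mathbf e_i$ the coordinate vectors. Then $G-n(2a-a^2)$ equals
$$\sum_i\Big[\|(1-a)\mathbf e_i-\Pi_iV_i^Tu_i\|^2+\beta^{-1}\|V_i-W-\beta au_i\mathbf e_i^T\|^2+\|au_i-w_i\|^2\Big].\tag{13}$$

*Completeness.* Put $\eta=a^3(1-a)$. Given a coloring, let $w_i$ be $\sqrt\eta$ times the coordinate vector of the color of $i$, where each clique vertex has its own color. With $u_i=w_i/a$ and $V_i=W+\beta w_i\mathbf e_i^T$, the sum (13) is zero.

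*Soundness.* Suppose (13) is at most $\xi^2\le1$. Constants below depend only on $a$. We have $u_i=w_i/a+O(\xi)$. Column $j$ of $V_i$ is $w_j+O(\xi)$ for $j\ne i$, and column $i$ is $(1+\beta)w_i+O(\xi)$.

Coordinate $i$ of the first square gives $\|w_i\|=O(1)$ and then $\|w_i\|^2=\eta+O(\xi)$. Its other coordinates give $\langle w_i,w_j\rangle=O(\xi)$ on edges. Let $z_i=w_i/\sqrt\eta$ and $\epsilon=1/(30d)$. For $\xi=c'/d$ with $c'$ small enough,
$$\big|\|z_i\|^2-1\big|\le\epsilon\ \text{ for all }i,\qquad|\langle z_i,z_j\rangle|\le\epsilon\ \text{ on edges}.$$

Let $E$ be the square matrix whose columns are the vectors of the $d$ colors. Then $\|EE^T-I\|_{\rm op}=\|E^TE-I\|_{\rm op}\le d\epsilon$. The vectors $f_i=E^Tz_i$ therefore satisfy $|\langle f_i,f_j\rangle-\langle z_i,z_j\rangle|\le2d\epsilon$.

For an added vertex $i$, all entries of $f_i$ are at most $2$ in absolute value, and those outside its list are at most $\epsilon$. Its squared mass on the list is at least $1-4d\epsilon\ge3/4$. Give $i$ a list color whose entry has absolute value at least $1/2$.

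If adjacent added vertices $i,j$ received the same color, then
$$\tfrac14-2d\epsilon\le|\langle f_i,f_j\rangle|\le3d\epsilon,$$
which is false. So the coloring is proper and the formula is satisfiable. Hence $\min F$ equals $n(2a-a^2)$ for satisfiable formulas, and exceeds it by at least $(c'/d)^2$ otherwise. Take $c=c'^2/3$. $\square$
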